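# Combining Approximation and Dominant Strategies: A Local Approach to Markets with Correlated, Multidimensional Bidders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clearing a spectrum market with spatial reuse is NP-hard, and approximate clearing breaks the incentives of the Vickrey–Clarke–Groves (VCG) auction. In this paper, we ask how much of an algorithm's guarantee can be kept by a randomized mechanism in which truth-telling is a dominant strategy for risk-neutral bidders. We assume downward-closed feasibility and an algorithm that is $\alpha$-approximate for all nonnegative weights. Type spaces are finite, and the prior may be arbitrarily correlated, provided that its probabilities can be queried. We construct an exactly truthful mechanism that obtains a fraction $(1-\varepsilon)\alpha$ of the best expected welfare, or the best expected revenue, of any truthful mechanism. For fixed $\varepsilon$, it runs in quasi-polynomial time when bidders are single-parameter, or are multidimensional with polylogarithmically many types each. For welfare, the same holds when each bidder receives at most one of polylogarithmically many packages. It also holds for hard contracts with private demands and private values in a polynomial range. The mechanism is defined by a few parallel rounds on an exponentially large packing program, and is evaluated locally around the reported bids. As special cases, we obtain quasi-polynomial approximation schemes for optimal single-item auctions with correlated bidders in the oracle model, and for optimal dominant-strategy multi-item auctions among additive or unit-demand bidders with polylogarithmically many types.

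## 1. Introduction

### 1.1. Background and Motivations

A secondary spectrum market differs from an ordinary auction because distant users can share a channel. Choosing the winners is a maximum weight independent set (MWIS) problem, so a large market must rely on an approximation algorithm. The regulator must also persuade users to reveal their valuations.

Gao et al. (2016) study these two requirements in a hybrid market of guaranteed contracts and spot transactions. They compute shadow prices off-line from a known, correlated distribution of valuations, and run a VCG auction on-line. For large markets, they keep the VCG payment formula but substitute an approximate MWIS algorithm. They then analyze the welfare loss of a generic such algorithm.

This substitution does not preserve truthfulness, even for their greedy algorithm. Take three spot users on a path, with values $2,3,2$. The middle user wins. If an end user bids $4$ instead, both ends win, and that user pays $3-2=1$ and gains $1$. Greedy allocation can be repaired with threshold prices because it is monotone. A general algorithm need not admit any truthful payments.

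The difficulty grows in the setting that Gao et al. leave open, where contract terms are private as well. Types then have several dimensions. Nearly lossless reductions from multidimensional mechanism design to arbitrary approximation algorithms are known for Bayesian incentive compatibility. To our knowledge, none was known for dominant strategies.

### 1.2. Market Model and Problem Formulation

We consider $n$ users. Each has at most $k$ possible types and is interested in at most $m$ *packages*, such as channels, bundles, or contracts. The regulator has an approximation algorithm for selecting compatible packages and can evaluate the probability of any type profile.

The best dominant-strategy mechanism solves a linear program with variables for each of up to $k^n$ profiles. This program is exponentially large even when $k=2$ and winner determination is easy. The question is therefore the following.

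**Problem 1.** *Can the regulator keep the ratio of an arbitrary approximation algorithm, for welfare and for revenue, while making truth-telling a dominant strategy for correlated, multidimensional bidders?*

### 1.3. Solutions and Contributions

Fix the reports of all users but one. The remaining user then faces a menu. A truthful mechanism is a choice of one menu for each such situation, subject to a packing constraint at each profile. Only $n$ menus meet at any profile.

We solve this packing problem approximately in a small number of parallel rounds. The solution is never stored. When bids arrive, we simulate the rounds in a small Hamming ball around them. Every simulation reads from the same global solution, so truthfulness is exact.

**Table 1. Key results.** Each row obtains a fraction $(1-\varepsilon)\alpha$ of its benchmark in expectation, under Assumptions 1–3.

| Bidders | Objective | Benchmark | Quasi-polynomial for fixed $\varepsilon$ |
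|---|---|---|---|
| Single-parameter | Welfare or revenue | Best truthful mechanism | Always |
| Multidimensional | Welfare or revenue | Best truthful mechanism | If $k$ is polylogarithmic |
| Multidimensional, at most one package each | Welfare | First best | If $m$ is polylogarithmic |
| Hard contracts with private demand and value | Welfare | First best | If values have polynomial range |

The main contributions are as follows.

- *A reduction for dominant strategies* (Theorem 1). The algorithm need not be monotone or come with a linear relaxation. The prior need not be independent or have small support.
- *Near-optimal revenue* (Corollaries 1 and 2). The reduction is informative even when $\alpha=1$. For one item and correlated bidders in the oracle model, it gives ratio $1-\varepsilon$ in quasi-polynomial time. The best earlier guarantee that we know approaches $e/(1+e)\approx0.731$, in polynomial time.
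- *Hybrid markets* (Theorem 2). With finitely many values and soft contracts, any $\alpha$-approximate MWIS algorithm yields a truthful hybrid market that keeps nearly a fraction $\alpha$ of the optimal gain from allocation.

The results have limits. The mechanism uses the prior, although its truthfulness does not depend on the prior being correct. It keeps the algorithm's worst-case ratio, not its possibly better average performance. Its running time is of theoretical interest only, and we give no efficient bound for general valuations when both $k$ and $m$ are large.

Section 2 reviews the literature, and Sections 3 and 4 give the model and formulation. Section 5 defines the allocation policy, Section 6 implements it on-line, and Section 7 bounds its loss. Section 8 treats guaranteed contracts, and Section 9 concludes. Deferred proofs are in the Appendix.

## 2. Literature Review

### 2.1. Truthful Mechanisms from Approximation Algorithms

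Nisan and Ronen (2007) showed that VCG payments generally fail with approximate allocation. Nearly lossless dominant-strategy reductions are known when the algorithm certifies an integrality gap (Lavi and Swamy 2011) or is a fully polynomial approximation scheme (Dughmi and Roughgarden 2010). Hoefer et al. (2011) apply the former approach to spectrum. For general single-parameter packing algorithms, the reductions of Babaioff et al. (2009) and Hoefer and Kesselheim (2013) lose logarithmic factors. These results need no prior.

For Bayesian incentive compatibility with independent bidders, nearly lossless reductions exist for welfare (Hartline and Lucier 2010, Hartline et al. 2011, Bei and Huang 2011) and for revenue (Cai et al. 2013). Their running times are polynomial in the number of types. Our theorem is a dominant-strategy counterpart of the last result, with a worse running time. As there, the algorithm is called on weights other than the true values.

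Several impossibility results mark the boundary. Chawla et al. (2012) rule out prior-free reductions without downward closure. Gergatsouli et al. (2019) rule out reductions for one additive buyer with exponentially many types, and reductions to maximal-in-distributional-range mechanisms. A recent preprint (arXiv:2612.35189) gives a single-parameter query lower bound when feasibility is limited to observed answers. Our setting combines free disposal, explicit types, and an algorithm with a worst-case guarantee.

### 2.2. Revenue Maximization in Dominant Strategies

For one item and oracle access to a correlated prior, Ronen (2001) obtained half of the optimal revenue. Dobzinski et al. (2011) improved this ratio, and Chen et al. (2011) raised it toward $e/(1+e)$. Dobzinski et al. also compute the optimal randomized auction when the support is listed explicitly. Papadimitriou and Pierrakos (2011) describe deterministic auctions through conflicts between price offers, a view that our packing program extends. For several items, Daskalakis and Weinberg (2012) reduce the size of the program under symmetry. We assume neither symmetry nor an explicit support.

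### 2.3. Local Algorithms for Packing

Explicit packing programs can be approximated in few parallel rounds (Luby and Nisan 1993), and the number of rounds can be bounded by local parameters (Kuhn et al. 2006). Simulating such an algorithm near one point is due to Parnas and Ron (2007). Lange et al. (2022) use local computation on the hypercube to correct non-monotone functions. These are the closest precedents for our method.

Our constraints, however, are visible only through an approximation algorithm, whose answers need not describe any fixed convex set. We use it as an approximate separation oracle, following Carr and Vempala (2002). We combine this with an entropy potential, as in Allen-Zhu and Orecchia (2015), the fixed-share update of Herbster and Warmuth (1998), and a standard quadratic drift argument (Neely 2010).

## 3. System Model

### 3.1. System Description

User $i\in\{1,\dots,n\}$ has a set $O_i$ of at most $m$ packages. Let $E$ be the disjoint union of these sets, and let $d=|E|$. The feasible allocations form a family $\mathcal F\subseteq 2^E$. We identify sets with indicator vectors and write $P$ for the convex hull of $\mathcal F$.

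**Assumption 1.** *Every subset of a feasible set is feasible, and every singleton is feasible.*

Thus $0\le x\le y\in P$ implies $x\in P$. The independent sets of a conflict graph are the main example.

We fix a partition of $E$ into $\chi$ nonempty feasible sets. Singletons always give $\chi=d$, and a coloring of the conflict graph may give less.

**Assumption 2.** *A deterministic polynomial-time algorithm $A$ returns, for every nonnegative rational vector $w$, a set $A(w)\in\mathcal F$ with $w\cdot A(w)\ge\alpha\max_{x\in P}w\cdot x$.*

We may assume $\alpha\ge1/\chi$, by returning the heaviest class of the partition whenever it is better than $A(w)$.

### 3.2. Valuation

User $i$ has a private type in an explicitly listed set $\Theta_i$ of size at most $k$, where $nk\ge2$. Type $s$ has a nonnegative rational vector $v_i(s)$ indexed by $O_i$. Its utility from expected allocation $x_i$ and expected payment $p_i$ is $v_i(s)\cdot x_i-p_i$. A non-additive valuation is represented by making each bundle a package and allowing the user at most one package.

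The profile $\theta=(\theta_1,\dots,\theta_n)$ has an arbitrary distribution $\mu$.

**Assumption 3.** *An oracle returns $\mu(\theta)$, up to a fixed positive factor, as a rational number of polynomial length.*

This covers independent types. It also covers types that are independent given a common spectrum quality with explicitly listed values, the discrete form of the model of Gao et al.

### 3.3. Truthfulness and Objective

**Definition 1 (Menu).** A *menu* for user $i$ assigns to each type $s$ a vector $a(s)\in\mathbb R_+^{O_i}$ and a payment $\pi(s)\ge0$, such that for all types $s,s'$,
$$
v_i(s)\cdot a(s)-\pi(s)\ \ge\ \max\{0,\ v_i(s)\cdot a(s')-\pi(s')\}.\tag{1}
$$

Menus form a convex cone.

**Definition 2 (Truthful Mechanism).** A mechanism with expected allocations $x(\theta)\in P$ and expected payments $p(\theta)$ is *truthful* if $s\mapsto(x_i(s,\theta_{-i}),p_i(s,\theta_{-i}))$ is a menu for every $i$ and every $\theta_{-i}$.

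Only the mechanism's own lottery is averaged in this definition. Truth-telling is optimal and individually rational against all reports of the others, including reports of probability zero.

Given rational vectors $g_i(s)$ of any sign and a rational $\kappa\ge0$, the objective is
$$
V=\mathbb E_{\theta\sim\mu}\sum_i\big(g_i(\theta_i)\cdot x_i(\theta)+\kappa\,p_i(\theta)\big).\tag{2}
$$
Welfare is the case $g=v$, $\kappa=0$. Revenue is the case $g=0$, $\kappa=1$.

Let $\mathrm{OPT}$ be the largest value of (2) over truthful mechanisms. For welfare it equals the first best, which VCG attains.

## 4. Problem Formulation

### 4.1. Catalogues of Menus

A *line* of user $i$ is a set of profiles $\{(s,\theta_{-i}):s\in\Theta_i\}$.

**Definition 3 (Catalogue).** A *catalogue* for user $i$ is a list of at most $R$ rational menus, each scaled so that its largest allocation entry is $1$. A mechanism is *generated* by the catalogues if its menu on every line is a nonnegative combination of that user's listed menus.

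Let $V^*$ be the best value of a generated mechanism. The number of rounds in our policy will be only logarithmic in $R$, so large catalogues are affordable.

**Proposition 1.** *In each of the following cases, catalogues with the stated properties can be built in time polynomial in $R$ and the input length.*

*(a) If $m=1$ and each user's types have distinct values, then $R=k$ and $V^*=\mathrm{OPT}$.*

*(b) In general, $\log R=O(k^2\log(km+1))$ and $V^*=\mathrm{OPT}$.*

*(c) If each user receives at most one package and the objective is welfare, then $\log R=O(m^2\log(k+1))$ and $V^*=\mathrm{OPT}$.*

*(d) In case (c), suppose that packages are quantities $1,\dots,m$ and that reducing a quantity preserves feasibility. Suppose that each type is a hard contract $(D,B)$, worth $B\in[1,H]$ if at least $D$ units are delivered and $0$ otherwise. Then $\log R=O((1+\varepsilon^{-1}\log H)\log(m+1))$ and $V^*\ge(1-\varepsilon)\mathrm{OPT}$.*

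### 4.2. The Packing Program

An *offer* $j$ consists of a line $L_j$, belonging to some user $i$, and a menu $(a,\pi)$ from that user's catalogue. For $\theta\in L_j$, let $a_{j\theta}\in\mathbb R_+^E$ equal $a(\theta_i)$ on $O_i$ and zero elsewhere. The value of the offer is
$$
c_j=\sum_{\theta\in L_j}\mu(\theta)\big(g_i(\theta_i)\cdot a(\theta_i)+\kappa\,\pi(\theta_i)\big).
$$
By Assumption 1, we may delete all offers with $c_j\le0$. Let $J(\theta)$ be the set of remaining offers whose lines contain $\theta$. It has at most $R$ offers per user. Then
$$
V^*=\max\Big\{\sum_jc_jz_j:\ z\ge0,\ \sum_{j\in J(\theta)}z_ja_{j\theta}\in P\ \text{ for all }\theta\Big\}.\tag{3}
$$

We need two bounds. First, the scaling of menus gives $z_j\le1$ for every feasible $z$. Second, the constant vector $z_j=1/(\chi R)$ is feasible. It requests each package with probability at most $1/\chi$, which a uniformly random class of the partition supplies. Hence
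$$
\sum_jc_j\le\chi R\,V^*.\tag{4}
$$

## 5. The Allocation Policy

The policy is a deterministic process on all profiles at once. In each round, every offer requests a weight and bids for it at each profile on its line. These bids are internal to the computation and are not made by users.

### 5.1. Clearing One Profile

**Lemma 1 (Clearing).** *Let $1/\rho$ be a positive integer. Fix a profile $\theta$, with requests $r_j\in(0,1]$ and bids $\beta_j>0$ for $j\in J(\theta)$. A deterministic procedure with $\mathrm{poly}(d,R,1/\rho)$ arithmetic operations and calls to $A$ returns numbers $f_j,h_j\in[0,1]$ and an explicit lottery over $\mathcal F$ with mean $y$, such that*
$$
\sum_jf_jr_ja_{j\theta}\le y.\tag{5}
$$
*Moreover, every $z\ge0$ with $\sum_jz_ja_{j\theta}\in\alpha P$ satisfies*
$$
\sum_j\beta_jr_j(1-f_j)\ \le\ \sum_j\beta_jh_j(r_j-z_j)+\rho\sum_j\beta_jr_j.\tag{6}
$$
*The output depends on the bids only through their ratios. The numbers $f_j,h_j$ lie on a fixed rational grid of polynomial size.*

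Intuitively, $f_j$ is the fraction of the request that is granted, and $h_j$ is the fraction of the bid that is charged. Inequality (6) says that substantial rejection produces prices separating the requests from all of $\alpha P$. No consistency between different calls to $A$ is required.

### 5.2. The Policy

For $\varepsilon\in(0,1)$, set
$$
\rho=\frac1{\lceil14/\varepsilon\rceil},\quad
\Lambda=\Big\lceil\ln\frac{k}{\rho^2}\Big\rceil,\quad
\eta=\frac{\rho^2}{\Lambda},\quad
r_0=\frac1{\chi^2R},\quad
T=\frac{\lceil1+\ln(1/r_0)\rceil}{\eta\rho}.
$$
Each offer keeps a request $r_j^t$ and a probability distribution $q_j^t$ on its line. Initially $r_j^1=r_0$ and $q_j^1$ is uniform. Round $t=1,\dots,T$ has three steps.

1. **Clear.** At every profile $\theta$, apply Lemma 1 with requests $r_j^t$ and bids $2c_jq_{j\theta}^t$. Denote the outputs by $f_{j\theta}^t$, $h_{j\theta}^t$ and $y_\theta^t$. Put
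$$
F_j^t=\sum_{\theta\in L_j}q_{j\theta}^tf_{j\theta}^t\in[0,1],\qquad
G_j^t=1-2\sum_{\theta\in L_j}q_{j\theta}^th_{j\theta}^t\in[-1,1].
$$

2. **Update the requests.**
$$
r_j^{t+1}=\min\{1,\ r_j^t(1+\eta G_j^t)\}.
$$

3. **Move the bids toward profiles that grant less.**
$$
q_{j\theta}^{t+1}=(1-\rho^2)\,q_{j\theta}^t\,\frac{1-\rho f_{j\theta}^t}{1-\rho F_j^t}+\frac{\rho^2}{|L_j|}.
$$

The final weight of an offer is the least average amount granted anywhere on its line:
$$
\hat z_j=\min_{\theta\in L_j}\ \frac1T\sum_{t=1}^Tr_j^tf_{j\theta}^t.\tag{7}
$$
The minimum ensures that the offer can be honored whatever its user reports. Step 3 makes this minimum nearly as large as the bid-weighted average, even when some reports are very unlikely.

## 6. On-line Mechanism

**Mechanism 1.** For a reported profile $\theta$:

- Compute $\hat z_j$ for $j\in J(\theta)$, together with the lotteries having means $y_\theta^1,\dots,y_\theta^T$.
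- Set $x(\theta)=\sum_{j\in J(\theta)}\hat z_ja_{j\theta}$ and $\bar y=\frac1T\sum_ty_\theta^t$.
- Draw a feasible set from the uniform mixture of the lotteries. Keep each package $e$ in it with probability $x_e(\theta)/\bar y_e$.
- Charge user $i$ the amount $\sum_j\hat z_j\pi_j(\theta_i)$, where $j$ ranges over that user's offers in $J(\theta)$ and $\pi_j$ is the payment rule of offer $j$.

**Proposition 2.** *Mechanism 1 is well defined, always outputs a feasible set, and is truthful. It queries the prior only within Hamming distance $T+1$ of $\theta$. Its lottery and payments are computed in time $(nk)^{O(T)}$ times a polynomial in the input length.*

Individual rationality can also be made to hold for every outcome of the lottery. It suffices to multiply each nonzero charge by the ratio of the realized to the expected reported value. Expected payments are unchanged.

## 7. Performance Loss Analysis

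### 7.1. Loss on a Single Offer

The first lemma compares the requests with any fixed weight. The second bounds the cost of taking the minimum in (7).

**Lemma 2 (Requests).** *For every offer $j$ and every $z\in[0,1]$,*
$$
\frac1T\sum_tG_j^t(z-r_j^t)\ \le\ \frac{z\ln(1/r_0)+r_0}{\eta T}+\eta z.
$$

**Lemma 3 (Grants).** *For every offer $j$,*
$$
\frac1T\sum_tr_j^tF_j^t\ \le\ \hat z_j+\frac{4\rho}{T}\sum_tr_j^t+\rho r_0.
$$

Neither bound involves $c_j$ or the number of profiles. For this reason, the number of rounds does not depend on the range of the values or probabilities.

### 7.2. Overall Loss

Let $z^*$ solve (3), and put $z=\alpha z^*$. Define
$$
Z=\sum_jc_jz_j=\alpha V^*,\qquad
X=\frac1T\sum_{t,j}c_jr_j^t,\qquad
Y=\frac1T\sum_{t,j}c_jr_j^tF_j^t.
$$
The value of Mechanism 1 is $V=\sum_jc_j\hat z_j$, and (7) gives $V\le X$. By (4) and $\alpha\ge1/\chi$,
$$
r_0\sum_jc_j\le V^*/\chi\le Z.\tag{8}
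$$

The vector $z$ is admissible in (6) at every profile. Sum (6) over all profiles and average over the rounds. Since each $q_j^t$ sums to one,
$$
\begin{aligned}
2(X-Y)&\le\frac1T\sum_{t,j}c_j(1-G_j^t)(r_j^t-z_j)+2\rho X\\
&=X-Z+\frac1T\sum_{t,j}c_jG_j^t(z_j-r_j^t)+2\rho X.
\end{aligned}
$$
By Lemma 2 and (8), the averaged sum in the last line is at most
$$
Z\Big(\frac{1+\ln(1/r_0)}{\eta T}+\eta\Big)\le2\rho Z.
$$
Therefore
$$
(1-2\rho)Z\le2Y-(1-2\rho)X.\tag{9}
$$
Lemma 3 and (8) give $Y\le V+4\rho X+\rho Z$. Substituting into (9), and using $X\ge V$ and $\rho<1/10$, we obtain
$$
(1-4\rho)Z\ \le\ 2V-(1-10\rho)X\ \le\ (1+10\rho)V.
$$
Thus $V\ge(1-14\rho)Z\ge(1-\varepsilon)\alpha V^*$.

### 7.3. Achievable Performance Ratio

Together with Proposition 2, this proves the main result.

**Theorem 1.** *Under Assumptions 1–3, for any catalogues of size at most $R$ and any objective (2), Mechanism 1 is truthful, is always feasible, and has value at least $(1-\varepsilon)\alpha V^*$. Its running time is $(nk)^{O(T)}$ times a polynomial in the input length, where*
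$$
T=O\big(\varepsilon^{-3}\log(2\chi R)\log(2k/\varepsilon)\big).
$$

Proposition 1 now gives the four rows of Table 1, with $\varepsilon$ halved in the last row. If $\chi$, $k$, $m$ and $\varepsilon$ are constants, the running time is polynomial.

**Corollary 1.** *Consider additive or unit-demand bidders, any number of items, polylogarithmically many types per bidder, and a prior satisfying Assumption 3. For fixed $\varepsilon$, a truthful auction obtains a fraction $1-\varepsilon$ of the optimal truthful revenue in quasi-polynomial time.*

Here a package is a bidder–item pair, and a maximum weight allocation can be found exactly. The corollary is case (b) with $\alpha=1$.

**Corollary 2.** *Consider one item and arbitrarily correlated bidders with at most $k$ values each. Suppose that an oracle gives the conditional distribution of any two bidders given the others' values, or reports that the condition has probability zero. Then a truthful auction obtains a fraction $1-\varepsilon$ of the optimal truthful revenue in time $(nk)^{O(\varepsilon^{-3}\log(nk)\log(2k/\varepsilon))}$, up to a polynomial factor in the encoding length.*

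To see this, use case (a) with $\alpha=1$. The policy needs only the signs of the $c_j$ and their ratios among offers that meet at a profile. Two such offers involve at most two users, so the oracle supplies this information.

## 8. Hybrid Markets with Guaranteed Contracts

We return to the soft-contract market of Gao et al., with finite sets of values. Each user wants the current spectrum, so $m=1$. Let $\bar S$ be the expected number of idle spectrums in the period, and let $\mu$ be the distribution of values on each of them.

A spot user has value $\theta_i$ and gain $g_i(\theta_i)=\theta_i$. A contract user has demand $D_i>0$, fee $B_i$, unit penalty $\hat P_i$ and demand weight $\tau_i$. Its private value $\theta_i$ is its weighted quality-based utility, and its gain is $g_i(\theta_i)=\theta_i+\tau_i\hat P_i$. As in that paper, the contract terms are public and only $\theta_i$ is elicited.

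Put $b_i=\min\{1,D_i/\bar S\}$ and $W_0=\sum_i\tau_i(B_i-\hat P_iD_i)$, where the sum is over contract users. Their expected spectrum efficiency problem is
$$
\max\ W=W_0+\bar S\cdot\mathbb E\sum_ig_i(\theta_i)x_i(\theta)
\quad\text{subject to}\quad\mathbb E\,x_i(\theta)\le b_i\ \text{ for all contract users}.\tag{10}
$$
Let $W^*$ be its optimum without incentive or computational constraints. Scale the gains to lie in $[0,1]$, and let $\omega=(\min_ib_i)\max_i\mathbb E\,g_i(\theta_i)$, which we assume positive.

**Theorem 2.** *Suppose that Assumptions 1–3 hold and that $\mu$ can be sampled. After $\mathrm{poly}(n,1/\varepsilon,1/\omega)$ off-line runs of Mechanism 1, one obtains a mechanism that is truthful on every spectrum and ignores past reports. It satisfies the constraints of (10) and achieves*
$$
W-W_0\ \ge\ (1-3\varepsilon)\,\alpha\,(W^*-W_0).
$$
*The expectations include the off-line randomness. For fixed $\varepsilon$, each spectrum is allocated in quasi-polynomial time.*

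The same ratio holds for $W$ itself when $W_0\ge0$. The number of contract users is unrestricted, and no exact MWIS computation is needed, even off-line.

## 9. Conclusion

We studied dominant-strategy mechanism design with an approximate allocation algorithm and a correlated prior that can be queried. Under downward-closed feasibility, an optimal mechanism is a packing of menus, and this packing can be approximated locally. In the domains of Table 1, truthfulness therefore costs an arbitrarily small fraction of the approximation guarantee and a quasi-polynomial factor in time.

We leave open whether the time can be made polynomial, whether many types and many packages can be handled together, and whether the same multiplicative guarantee for welfare is possible without a prior.

## Appendix

### A.1. Proof for Proposition 1

**(a)** List the user's values as $v_1<v_2<\cdots$. The catalogue consists of the take-it-or-leave-it prices $v_s$.

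Consider any menu, and put $a(0)=\pi(0)=0$. Condition (1) implies that $a$ is nondecreasing and that
$$
\pi(s)-\pi(s-1)\le v_s\big(a(s)-a(s-1)\big).
$$
Give price $v_s$ the weight $a(s)-a(s-1)$. The resulting combination has the same allocations and weakly larger payments. Since $\kappa\ge0$, the objective does not decrease.

**(b)** The menus form a pointed polyhedral cone with at most $k(m+1)$ coordinates. Apart from nonnegativity, it has at most $k^2$ inequalities. An extreme ray therefore has at most $k^2+1$ nonzero coordinates. It is determined by its support and by which of those inequalities are tight. Hence there are at most
$$
R=2^{k^2}\big(k(m+1)+1\big)^{k^2+1}
$$
extreme rays, and they can be enumerated by solving linear systems.

By (1), every nonzero menu has a nonzero allocation entry, so each ray can be scaled as required. The extreme rays generate every menu.

**(c)** Consider welfare maximization with ties broken by a fixed order on $\mathcal F$. Fix $\theta_{-i}$. For $o\in O_i\cup\{\varnothing\}$, let $U_o$ be the largest welfare of the others when user $i$ receives $o$. Let $S_o$ be the first allocation attaining it, and give $\varnothing$ value zero.

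Type $s$ receives the outcome maximizing $v_i(s)_o+U_o$. Ties are resolved by the order of the sets $S_o$, which does not depend on $s$. With prices $U_\varnothing-U_o\ge0$, this assignment is a menu.

For each pair $o,o'$, whether $o$ beats $o'$ is a threshold condition on $v_i(s)_o-v_i(s)_{o'}$. This leaves at most $k+1$ possibilities per pair, and these possibilities determine the assignment.

Enumerate all of the at most $R=(k+1)^{m(m+1)/2}$ combinations. Keep each nonzero assignment for which (1) has a solution $\pi\ge0$, together with one such solution. The resulting catalogues generate the efficient allocation. The choice of payments does not affect welfare.

**(d)** We use the monotonicity argument of Lehmann et al. (2002). Round values down to powers of $1+\varepsilon$, leaving $\ell=1+\lfloor\log_{1+\varepsilon}H\rfloor$ levels. Choose a set of users of maximum rounded value whose exact demands are jointly feasible, breaking ties by a fixed order on sets of users. This obtains at least $\mathrm{OPT}/(1+\varepsilon)$.

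A winner still wins after lowering $D$ or raising $B$. Indeed, the old winning set remains feasible and loses no value, while sets without that user are unaffected.

On each line, the user therefore receives $D$ exactly when $B\ge\psi(D)$, for a nondecreasing function $\psi$ from $\{1,\dots,m\}$ to the $\ell$ levels and $\infty$. Charging $\psi(D)$ gives a menu, because smaller quantities are worthless and larger ones are no cheaper. There are at most $R=(m+1)^\ell$ such functions, and we list the nonzero menus that they define. ∎

### A.2. Proof for Lemma 1

If $J(\theta)$ is empty, return the empty allocation. Otherwise write $a_j=a_{j\theta}$ and scale the bids so that $\sum_j\beta_jr_j=1$. Set
$$
\delta=\frac\rho3,\qquad\gamma=\frac{\delta}{dR^2},\qquad N=\frac{3d^2}{\gamma\delta^2}.
$$
Start from $w^1=0$. For $\ell=1,\dots,N$, compute
$$
S^\ell=A(w^\ell),\qquad
e_j^\ell=\mathbf 1[w^\ell\cdot a_j<\beta_j],\qquad
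u^\ell=\sum_je_j^\ell r_ja_j,
$$
$$
w^{\ell+1}=\big(w^\ell+\gamma(u^\ell-S^\ell)\big)^+.
$$
A bar denotes an average over $\ell$.

Each coordinate of $u^\ell$ lies in $[0,R]$, so $\|u^\ell-S^\ell\|_2^2\le dR^2$. Expanding the squared norm and summing gives
$$
0\le\|w^{N+1}\|_2^2\le2\gamma\sum_\ell w^\ell\cdot(u^\ell-S^\ell)+N\gamma\delta.\tag{11}
$$

*Feasibility.* We have $w^\ell\cdot u^\ell\le\sum_j\beta_jr_j=1$ and $w^\ell\cdot S^\ell\ge0$. Thus (11) gives $\|w^{N+1}\|_2^2\le3\gamma N$. Also $w^{N+1}\ge\gamma N(\bar u-\bar S)$ coordinatewise. It follows that
$$
\bar u\le\bar S+\sqrt{3/(\gamma N)}\ \mathbf 1=\bar S+(\delta/d)\mathbf 1.
$$
Define
$$
f_j=\frac{\bar e_j}{1+\delta},\qquad y=\frac{\bar S+(\delta/d)\mathbf 1}{1+\delta}.
$$
The vector $y$ is an explicit convex combination of the sets $S^\ell$ and the singletons, and (5) holds.

*Prices.* Let $\lambda_j^\ell=\min\{\beta_j,\ w^\ell\cdot a_j\}$. If $z\ge0$ and $\sum_jz_ja_j\in\alpha P$, then Assumption 2 gives
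$$
\sum_j\lambda_j^\ell z_j\le w^\ell\cdot\sum_jz_ja_j\le w^\ell\cdot S^\ell.
$$
By the definition of $e_j^\ell$,
$$
\sum_j\lambda_j^\ell r_j=w^\ell\cdot u^\ell+\sum_j\beta_jr_j(1-e_j^\ell).
$$
By (11), the average of $w^\ell\cdot(S^\ell-u^\ell)$ is at most $\delta/2$. Combining these three facts,
$$
\sum_j\beta_jr_j(1-\bar e_j)\le\sum_j\bar\lambda_j(r_j-z_j)+\delta/2.
$$

Let $h_j$ be $\bar\lambda_j/\beta_j$ rounded down to a multiple of $\delta$. Replacing $\bar e_j$ by $f_j$ raises the left side by at most $\delta$. Replacing $\bar\lambda_j$ by $\beta_jh_j$ lowers the right side by at most $\delta$, since $z\ge0$. The total error is at most $5\delta/2\le\rho$, which proves (6). The remaining claims follow from the construction. ∎

### A.3. Proof for Proposition 2

By (7) and (5),
$$
x(\theta)\le\frac1T\sum_t\sum_{j\in J(\theta)}r_j^tf_{j\theta}^ta_{j\theta}\le\bar y.
$$
Hence the retention probabilities are at most one, and the expected allocation is exactly $x(\theta)$. The output is a subset of a feasible set.

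The vector $\hat z$ is defined by a deterministic process that does not refer to the reports. On a line of user $i$, that user's allocations and payments are therefore one fixed nonnegative combination of menus. This combination is a menu, so the mechanism is truthful.

The round-$t$ clearing at a profile depends only on the prior and on earlier clearings within distance one. The mechanism needs all clearings within distance one of $\theta$. It thus suffices to carry out round $t$ on the ball of radius $T+1-t$ around $\theta$. This uses the prior within distance $T+1$, on at most $(nk)^{T+1}$ profiles.

It remains to bound encoding lengths. The numbers $f$ and $h$ lie on a fixed grid. Step 3 is a linear update followed by normalization, so the length of $q_j^t$ grows at most linearly in $t$. The length of $r_j^t$ then grows at most quadratically. Each clearing therefore takes time polynomial in the input length, $R$ and $T$. Finally, $R,T\le(nk)^{O(T)}$. ∎

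### A.4. Proof for Lemma 2

Drop the index $j$. Let $\Phi(r)=z\ln(z/r)-z+r\ge0$, with $0\ln0=0$. This function is nondecreasing for $r\ge z$, so capping a request at $1$ does not increase it. Using $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$,
$$
\Phi(r^t)-\Phi(r^{t+1})\ \ge\ z\ln(1+\eta G^t)-\eta G^tr^t\ \ge\ \eta G^t(z-r^t)-\eta^2z.
$$
Sum over $t$, use $\Phi(r_0)\le z\ln(1/r_0)+r_0$, and divide by $\eta T$. ∎

### A.5. Proof for Lemma 3

Drop the index $j$, and fix a profile $\theta$ on the line. Put $\phi^t=\ln(1/q_\theta^t)$. Since $q_\theta^t\ge\rho^2/k$, we have $0\le\phi^t\le\Lambda$. Step 3 gives
$$
\begin{aligned}
\phi^t-\phi^{t+1}&\ge\ln(1-\rho^2)+\ln(1-\rho f_\theta^t)-\ln(1-\rho F^t)\\
&\ge\rho(F^t-f_\theta^t)-3\rho^2.
\end{aligned}
$$
Requests grow slowly: $r^t-r^{t-1}\le\eta r^{t-1}$. Summation by parts therefore yields
$$
\begin{aligned}
\sum_{t=1}^Tr^t(\phi^t-\phi^{t+1})
&=r_0\phi^1+\sum_{t=2}^T(r^t-r^{t-1})\phi^t-r^T\phi^{T+1}\\
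&\le\Lambda r_0+\Lambda\eta\sum_tr^t.
\end{aligned}
$$
Since $\Lambda\eta=\rho^2$, the two bounds imply
$$
\sum_tr^tF^t\le\sum_tr^tf_\theta^t+4\rho\sum_tr^t+\frac{\Lambda r_0}{\rho}.
$$
Choose $\theta$ to attain the minimum in (7), and divide by $T$. The claim follows from $\Lambda/(\rho T)\le\Lambda\eta\le\rho$. ∎

### A.6. Proof for Theorem 2

Let $Q^*=(W^*-W_0)/\bar S$. Serving only the user of largest expected gain, with probability $\min_ib_i$, shows that $Q^*\ge\omega$. Also $b_i\ge\omega$ for every contract user, and $\alpha\ge1/n$. Set
$$
\gamma=\frac{\varepsilon\omega}{n^2},\qquad N=\Big\lceil\frac{2}{\gamma\varepsilon\omega}\Big\rceil.
$$

We keep a vector of shadow prices for the contract users, starting from $\lambda^1=0$. At step $\ell\le N$, let $M^\ell$ be Mechanism 1 with catalogue (a), $\kappa=0$, and each contract user's gain reduced by $\lambda_i^\ell$. Draw a fresh profile. Let $\xi^\ell$ be the contract users' allocation probabilities under $M^\ell$ at that profile, and set
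$$
\lambda^{\ell+1}=\big(\lambda^\ell+\gamma(\xi^\ell-b)\big)^+.
$$

*Gain.* Let $Q^\ell$ be the expected unreduced gain of $M^\ell$, and let $\mathbb E_\ell$ denote expectation given the earlier samples. Exact maximization of the reduced gains, with fixed tie-breaking, is monotone in each value. It is therefore generated by catalogue (a). Its value is at least the reduced gain of an optimal solution of (10), which is at least $Q^*-\lambda^\ell\cdot b$. Theorem 1 gives
$$
Q^\ell-\lambda^\ell\cdot\mathbb E_\ell\,\xi^\ell
\ \ge\ (1-\varepsilon)\alpha\,(Q^*-\lambda^\ell\cdot b)
\ \ge\ (1-\varepsilon)\alpha Q^*-\lambda^\ell\cdot b.
$$
Expanding $\|\lambda^{\ell+1}\|_2^2$ as in (11) gives $\sum_\ell\lambda^\ell\cdot(\xi^\ell-b)\ge-N\gamma n/2$. Hence
$$
\frac1N\sum_\ell\mathbb E\,Q^\ell\ \ge\ (1-\varepsilon)\alpha Q^*-\frac{\gamma n}{2}\ \ge\ (1-2\varepsilon)\alpha Q^*.
$$

*Constraints.* If $\lambda_i^\ell\ge1$, every offer of user $i$ has nonpositive value and is deleted, so $\xi_i^\ell=0$. Thus $\lambda_i^\ell\le1+\gamma\le2$ throughout, and
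$$
\frac1N\sum_\ell\xi_i^\ell\ \le\ b_i+\frac{\lambda_i^{N+1}}{\gamma N}\ \le\ (1+\varepsilon)b_i.
$$

Finally, choose $\ell$ uniformly off-line. On each idle spectrum, run $M^\ell$ with probability $1/(1+\varepsilon)$, and otherwise allocate and charge nothing. This mechanism is truthful and meets the constraints of (10). Its expected gain per idle spectrum is at least $(1-3\varepsilon)\alpha Q^*$. ∎
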